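# Gaussian Empirical Bayes Regression With Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the regression model of Knox, Stock and Watson (2004), with T observations and K → ∞ orthonormal regressors. They find that Gaussian empirical Bayes estimation is minimax over error distributions, among permutation-equivariant functions of the OLS coefficients. We ask whether it is best at each error distribution. For i.i.d. non-Gaussian errors with finite variance and entropy, we show that: (i) it is asymptotically minimum risk equivariant, even when K is proportional to T; and (ii) among all functions of the OLS coefficients, it is asymptotically Bayes if and only if average leverage vanishes. For a random design and errors that need not have a density, we show that: (iii) the first conclusion holds when K/T is below the dimension of the error distribution, while above that threshold the minimum equivariant risk tends to zero. The main step extends the Hannan–Robbins equivalence of equivariant and separable rules to dependent observations.

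Key Words: Compound decisions, equivariant estimation, leverage, mutual information, information dimension

## 1. Introduction

This paper concerns the cost of treating many OLS coefficients as independent normal variables when shrinking them. Knox, Stock and Watson (2004), henceforth KSW, analyze an empirical Bayes estimator that does this, in a regression with $K=\rho T^\delta$ orthonormal regressors. With Gaussian errors, it is asymptotically best among the functions of the OLS estimator that are equivariant under permutations. Its limiting risk is unchanged under other error distributions, so it is minimax.

Minimaxity leaves open whether another member of the same class does better when the errors are not Gaussian. There is reason to expect that one does. When K is proportional to T, each OLS coefficient can be nearly normal, but the fitted values are not (Huber (1973)). The coefficients therefore have a non-Gaussian dependence, which the Gaussian likelihood ignores.

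We obtain three main results. The first is that equivariant estimators cannot profit from this dependence. For every error distribution with finite variance and entropy, Gaussian empirical Bayes asymptotically matches the best equivariant estimator. This is so even if the competitor is chosen with knowledge of the design, the error distribution and the true coefficients. Under a mild further condition, the competitor may also use all the residuals.

The second result is that other functions of the OLS coefficients can profit from the dependence, and can do so exactly when leverage does not vanish. This holds for every non-Gaussian error distribution in our class and every nondegenerate prior with finite variance. The agreement that KSW find between the equivariant and Bayes problems thus survives non-Gaussianity for $\delta<1$ and fails for $\delta=1$.

The third result locates the limit of the first when the errors have no density. For a uniformly random design there is a sharp threshold in K/T, equal to the average local dimension of the error distribution. Below it the minimum equivariant risk has its Gaussian limit. Above it the limit is zero.

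The closest earlier results compare the best equivariant rule with the best separable rule, which applies one function to every coordinate [Hannan and Robbins (1955), Greenshtein and Ritov (2009), Han and Niles-Weed (2024), Liang and Han (2025)]. The recent ones give sharp rates, which we do not, but all assume independent observations. Chen, Deb and Ignatiadis (2026) study empirical Bayes methods for approximately normal estimates, including least squares, and Han and Zhang (2026) treat correlated Gaussian estimates. We know of no earlier lower bound that matches the separable risk over all equivariant rules under such dependence.

Several ideas are borrowed. The principle behind our first result is that a smooth exchangeable distribution which is weakly close to a product is also close to it in entropy per coordinate. It appears in kinetic theory (Hauray and Mischler (2014)). The second result uses an entropic central limit theorem related to that of Bubeck and Ganguly (2018), and a correction resembling one step of approximate message passing (Rangan, Schniter and Fletcher (2019)). The threshold in the third is analogous to that of Wu and Verdú (2010) for analog compression.

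Section 2 sets out the model and the risks. Section 3 contains the first two results. Section 4 treats errors without a density, estimators that use residuals, and general dependent noise. Proofs are in the Appendix.

## 2. Risks and Estimators

### 2.1 Model and Assumptions

Write $U=X/\sqrt T$ for the nonrandom $T\times K$ design, with rows $u_t^\top$ and entries $u_{ti}$. With local coefficients $\beta=b/\sqrt T$, the model, the OLS estimator and the residuals are

$$y=Ub+\varepsilon,\qquad \hat b=b+W,\quad W=U^\top\varepsilon,\qquad e=y-U\hat b. \tag{2.1}$$

Limits are taken as $K\to\infty$ with $T\ge K$.

**Assumption 1:** $U^\top U=I_K$, and $\{\varepsilon_t\}$ are i.i.d. from a fixed distribution F with mean zero and variance one.

**Assumption 2:** F has a density, and its differential entropy $h(\varepsilon_1)$ is finite.

**Assumption 3:** $K^{-1}\sum_{t,i}u_{ti}^4\to0$.

Given Assumption 1, any bounded density satisfies Assumption 2. Assumption 3 makes most of the $W_i$ approximately normal. It holds if the average of the $X_{ti}^4$ is bounded. KSW require more moments and more smoothness, but they allow martingale difference errors, which we do not.

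### 2.2 Risks and Classes of Estimators

The frequentist risk is

$$R(b,\tilde b)=K^{-1}E|\tilde b-b|^2, \tag{2.2}$$

where $|\cdot|$ is the Euclidean norm. This is T/K times the risk in KSW. The Bayes risk $r_G(\tilde b)$ is the average of (2.2) over i.i.d. draws $b_i\sim G$. Let $\|b\|_2=|b|/\sqrt K$, and let $\tilde G_K$ be the empirical distribution of $\{b_i\}$.

The equivariant class of KSW is

$$\mathcal B=\{\tilde b(\hat b):\ \tilde b(P\hat b)=P\tilde b(\hat b)\text{ for all permutation matrices }P\}. \tag{2.3}$$

The design is held fixed in (2.3). The class thus describes an analyst who has the list of estimates but does not use which column of X produced which entry. Define

$$R^{EQ}(b)=\inf_{\tilde b\in\mathcal B}R(b,\tilde b),\qquad R^{SEP}(b)=\inf_g K^{-1}\sum_iE\big(g(\hat b_i)-b_i\big)^2. \tag{2.4}$$

Both are oracle risks, since the minimizing rules may depend on b, U and F. Separable rules are equivariant, so $R^{EQ}\le R^{SEP}$.

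### 2.3 The Gaussian Empirical Bayes Estimator

Let $\phi$ be the N(0,1) density, $m_G(x)=\int\phi(x-\theta)dG(\theta)$, and $\psi_G=m_G'/m_G$. If $\theta\sim G$ is observed with N(0,1) noise, the Bayes rule is $x+\psi_G(x)$. Call its risk $r(G)$.

Let $\hat G$ maximize $\sum_i\log m_G(\hat b_i)$ over all distributions G [Kiefer and Wolfowitz (1956), Jiang and Zhang (2009)], and set

$$\hat b_i^{EB}=\hat b_i+\psi_{\hat G}(\hat b_i). \tag{2.5}$$

This estimator belongs to $\mathcal B$. We use it in place of the kernel estimator of KSW because it needs no tuning. Our lower bounds establish the optimality of any equivariant estimator with the same limiting risk.

## 3. Efficiency Results With Non-Gaussian Errors

### 3.1 The Minimum Equivariant Risk

**Theorem 1:** The following limits hold uniformly over $\|b\|_2\le M$, for every $M<\infty$.

(a) Given Assumptions 1 and 2, $R^{EQ}(b)-R^{SEP}(b)\to0$.

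(b) Given Assumptions 1–3, $R^{EQ}(b)-r(\tilde G_K)\to0$.

(c) Given Assumptions 1 and 3, $R(b,\hat b^{EB})-r(\tilde G_K)\to0$.

Part (a) applies to every orthonormal design, whether or not a central limit theorem holds. Parts (b) and (c) together show that $\hat b^{EB}$ is asymptotically uniformly minimum risk equivariant under each F. The new content is in the lower bounds (a) and (b). Part (c) is a version of Theorem 6 of KSW, included so that the bound is attained under our assumptions.

The argument has two steps. An equivariant estimator effectively sees the coefficients in random order, and finite entropy implies that rounding them loses little information about that order. After rounding, the shuffled data depend on the noise only through a histogram. The histogram obeys a law of large numbers, so its limit reflects only the marginal distributions of the $W_i$.

### 3.2 Separating the Frequentist and Bayesian Problems

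Let $\ell_t=|u_t|^2$ be the leverage of observation t. Since $\sum_t\ell_t=K$, the quantity

$$\bar\ell=K^{-1}\sum_t\ell_t^2$$

is a weighted average leverage, and $\bar\ell\ge K/T$.

**Theorem 2:** Suppose Assumptions 1–3 hold, F is not Gaussian, and G has finite positive variance. Then $r_G(\hat b^{EB})\to r(G)$, and

$$r_G(\hat b^{EB})-\inf_{\tilde b}r_G(\tilde b)\to0\quad\text{if and only if}\quad\bar\ell\to0,$$

where the infimum is over all measurable functions of $\hat b$.

If the average of the $X_{ti}^4$ is bounded, then $\bar\ell=O(K/T)$. Under the nesting $K=\rho T^\delta$, the condition is then exactly $\delta<1$.

For $\delta=1$, the proof constructs a better estimator. It applies bounded nonlinear functions to the OLS fitted values, regresses the results on U, and adds a small multiple of the centered coefficients to a nearly optimal separable rule. By Theorem 1, no equivariant rule can reproduce the gain.

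## 4. Results under Other Assumptions

### 4.1 Errors Without a Density

Now let U be uniformly distributed over matrices with orthonormal columns, independently of $\varepsilon$. This is the design obtained by orthonormalizing i.i.d. Gaussian regressors. Risks are conditional on U.

Suppose that the local dimension

$$d(x)=\lim_{\eta\downarrow0}\frac{\log F([x-\eta,x+\eta])}{\log\eta}$$

exists for F-almost every x, and put $d=E\,d(\varepsilon_1)\in[0,1]$. For a mixture of discrete and absolutely continuous parts, d is the weight of the continuous part. For a standardized Cantor distribution, $d=\log2/\log3$.

**Theorem 3:** In this setting, suppose Assumption 1 holds and $K/T\to\rho\in[0,1)$. For every nonrandom sequence b with $\|b\|_2\le M$,

(a) if $\rho<d$, then $R^{EQ}(b)-r(\tilde G_K)\to0$ in probability; and

(b) if $\rho>d$, then $R^{EQ}(b)\to0$ in probability.

For example, suppose an error is zero with probability 0.3 and otherwise has a density. Then $\hat b^{EB}$ is asymptotically minimum risk equivariant for $\rho<0.7$. For $\rho>0.7$, the oracle recovers b exactly with probability tending to one. We do not treat the boundary $\rho=d$.

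### 4.2 Including the Residuals

Reordering the regressors does not change the residuals. It is therefore natural to allow estimators $\tilde b(\hat b,e)$ that are equivariant in $\hat b$ for each e. Let $R^{RES}(b)$ be the infimum of their risks. With $\zeta\sim N(0,1)$ independent of $\varepsilon_1$, define

$$\iota(a)=h(\varepsilon_1+\sqrt a\,\zeta)-h(\varepsilon_1).$$

**Theorem 4:** Suppose Assumptions 1 and 2 hold. Uniformly over $\|b\|_2\le M$:

(a) If $\iota(1/(KT))=o(K/T)$, then $R^{RES}(b)-R^{SEP}(b)\to0$. The condition holds if $\liminf K/T>0$, or if F has finite Fisher information, or if F is uniform and $T/K^3\to0$.

(b) If F is uniform, the regressors are indicators of K groups of equal size, and $T/K^3\to\infty$, then $R^{RES}(b)\to0$.

The residuals are thus of no first-order use to an equivariant estimator in regular models. For uniform errors, they are of no use in any design if $\delta>1/3$, and this exponent cannot be lowered.

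### 4.3 General Dependent Noise

Theorems 1(a) and 4(a) follow from a result that makes no reference to regression. Let $\hat b=b+W$ for a general random vector W. Let S be an auxiliary random vector, and let $Z\sim N(0,I_K)$ be independent of $(W,S)$. Write $I(\cdot\,;\cdot)$ for mutual information.

**Assumption 4:**

(a) $\lim_{L\to\infty}\sup_KK^{-1}\sum_iE\,W_i^2\mathbf 1(|W_i|>L)=0$.

(b) $\operatorname{var}\big(K^{-1}\sum_ig_i(W_i)\big)\to0$ for all arrays of 1-Lipschitz functions $g_i$ bounded by one.

(c) $\lim_{s\downarrow0}\limsup_KK^{-1}I(Z;W+sZ)=0$.

(d) $I(Z;W+s_KZ\mid S)=o(K)$ for some $s_K\le1$ with $Ks_K\to\infty$.

**Theorem 5:** Given Assumption 4, the infimum of $R(b,\tilde b)$ over estimators $\tilde b(\hat b,S)$ equivariant in $\hat b$ is $R^{SEP}(b)+o(1)$, uniformly over $\|b\|_2\le M$.

When S is constant, (d) follows from (c). The theorem then covers $W\sim N(0,\Sigma)$ whenever the variances are bounded, $\|\Sigma\|_{op}=o(K)$ and $\operatorname{tr}\Sigma^{-1}=O(K)$. It therefore applies to Gaussian regression with correlated regressors.

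Condition (c) also holds once any fixed amount of independent Gaussian noise is added to $\hat b$. The exact recovery in Theorem 3(b) thus depends on observing $\hat b$ with high precision.

## Appendix

**Definitions and Notation:** C is a finite constant that may change between occurrences. H, h and $D(\cdot\|\cdot)$ denote entropy, differential entropy and relative entropy. Z and $Z'$ are standard normal vectors independent of everything else. We write $[x]_L$ for x truncated to $[-L,L]$, and $\mathcal W_2$ for the quadratic Wasserstein distance. Scalar functions act on vectors coordinatewise.

Mutual information and relative entropy are weakly lower semicontinuous. Also, for a Gaussian vector N independent of V, $I(N;V+N)$ increases with the covariance of N. This follows by splitting N into two independent summands and conditioning on one.

Call a distribution *regular* if it is that of $\chi(\zeta)$, where $\zeta\sim N(0,1)$ and $\chi$ is strictly increasing with bounded first and second derivatives. Any distribution with finite positive variance is a $\mathcal W_2$ limit of regular ones with the same mean and variance. If $(\varepsilon_t,\varepsilon_t^\dagger)$ are i.i.d. centered pairs and $W^\dagger=U^\top\varepsilon^\dagger$, then

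$$E(W_i-W_i^\dagger)^2=E(\varepsilon_1-\varepsilon_1^\dagger)^2. \tag{A.1}$$

Let $\underline u_i$ be column i of U. Assumption 3 implies $K^{-1}\sum_i|\underline u_i|_\infty\to0$. By Lindeberg's theorem, $W_i\Rightarrow N(0,1)$ whenever $|\underline u_i|_\infty\to0$.

Finally, let P be a uniform random permutation matrix independent of $(W,S)$, and put

$$\theta=Pb,\qquad Y=P\hat b,\qquad \xi=Y_1-\theta_1.$$

**Lemma 1:** Assumption 1 implies Assumption 4(a) and (b). If Assumption 2 also holds, then $\iota$ is concave, $\iota(0+)=0$, and

$$I(Z;W+sZ)\le K\iota(s^2),\qquad I(Z;W+sZ\mid e)\le T\iota(s^2K/T). \tag{A.2}$$

**Proof:** For regular F, the $W_i$ have bounded fourth moments, and the Gaussian Poincaré inequality bounds the variance in (b) by C/K. The general case follows from (A.1).

Let $J(a)$ be the Fisher information of $\varepsilon_1+\sqrt a\zeta$, which is nonincreasing in a. De Bruijn's identity gives $\iota'=J/2$, so $\iota$ is concave. Also $\iota\ge0$, and lower semicontinuity of the relative entropy to N(0,1) gives $\iota(0+)=0$.

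For $a>0$, $W+\sqrt aZ'$ is distributed as $U^\top$ times a vector of T independent copies of $\varepsilon_1+\sqrt a\zeta$. Its score is the conditional expectation of $U^\top$ times the score of that vector. Its Fisher information matrix therefore has trace at most $KJ(a)$ (cf. Zamir (1998)). Integrating de Bruijn's identity gives

$$I(Z;W+\sqrt aZ'+sZ)\le K\{\iota(a+s^2)-\iota(a)\}\le K\iota(s^2).$$

Letting $a\downarrow0$ proves the first bound.

For the second, observing $(W+sZ,e)$ is equivalent to observing $\varepsilon+sUZ$, and Z is independent of e. By subadditivity of entropy and concavity of $\iota$,

$$I(Z;W+sZ\mid e)=h(\varepsilon+sUZ)-h(\varepsilon)\le\sum_t\iota(s^2\ell_t)\le T\iota(s^2K/T).\qquad\blacksquare$$

**Lemma 2:** For any function Q on $\mathbb R$ with countably many values and any $s>0$,

$$I(P;Y\mid Q(Y),S)\le I(Z;W+sZ\mid S)+\frac K{2s}E\sqrt{\operatorname{var}(Y_1\mid Q(Y_1))}.$$

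**Proof:** Put $Y^s=Y+sZ$. Since P takes finitely many values, information about P is finite. The chain rule gives

$$\begin{aligned}I(P;Y\mid S)&=I(P;Y^s\mid S)+I(P;Y\mid Y^s,S)\\&\le I(P;Q(Y)\mid S)+I(P;Y^s\mid Q(Y),S)+I(P;Y\mid Y^s,S).\end{aligned}$$

The left side of the lemma equals $I(P;Y\mid S)-I(P;Q(Y)\mid S)$, so it suffices to bound the last two terms.

Given $Y^s$, the vectors Y and Z determine each other. Since Z is independent of $(P,S)$,

$$I(P;Y\mid Y^s,S)=I(P;Z\mid Y^s,S)\le I(Z;Y^s\mid P,S)=I(Z;W+sZ\mid S).$$

Next, subadditivity, exchangeability and the Gaussian maximum entropy bound give

$$I(P;Y^s\mid Q(Y),S)\le h(Y^s\mid Q(Y))-h(sZ)\le\frac K2E\log\Big(1+\frac{\operatorname{var}(Y_1\mid Q(Y_1))}{s^2}\Big).$$

Now use $\log(1+x)\le\sqrt x$. ∎

**Lemma 3:** Suppose Assumption 4 holds, $\|b\|_2\le M$, and $(\theta_1,\xi)\Rightarrow(\theta^*,\xi^*)$. Put $Y^*=\theta^*+\xi^*$. Then both $R^{SEP}(b)$ and the infimum in Theorem 5 converge to

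$$v^*=E\operatorname{var}(\xi^*\mid Y^*).$$

**Proof:** For bounded continuous g, the separable rule $x-g(x)$ has risk $E(\xi-g(Y_1))^2$. By Assumption 4(a), this converges to $E(\xi^*-g(Y^*))^2$. Such functions are dense in $L^2$, so $\limsup R^{SEP}\le v^*$.

For an equivariant rule,

$$R(b,\tilde b)=K^{-1}E|\tilde b(Y,S)-\theta|^2\ge E\operatorname{var}(\theta_1\mid Y,S)=E\operatorname{var}(\xi\mid Y,S).$$

It remains to show that the last expression has lower limit at least $v^*$.

By a *quantizer of mesh* $\omega$ we mean a function that maps each interval of a finite partition of $\mathbb R$ to a point of that interval. We require that intervals of length at most $\omega$ cover $[-1/\omega,1/\omega]$, and that no endpoint is an atom of $\theta^*$ or $Y^*$. Fix a quantizer q and put $\bar\theta=q(\theta)$. We claim that, for each $\gamma>0$, every quantizer Q of sufficiently small mesh satisfies

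$$\limsup_KI(\bar\theta_1;Y,S\mid Q(Y_1))\le\gamma. \tag{A.3}$$

*Step 1: counting.* Let $\hat p$ be the empirical distribution of the pairs $(q(b_i),Q(\hat b_i))$. Given $(\hat b,S)$, the sequence $(\bar\theta_i,Q(Y_i))_{i\le K}$ is uniform over the sequences with empirical distribution $\hat p$. It is therefore conditionally independent of S given $\hat p$, and

$$H(\bar\theta\mid Q(Y),S)\ge H(\bar\theta\mid Q(Y),\hat p). \tag{A.4}$$

The right side is the expected logarithm of a product of multinomial coefficients. By Stirling's formula, it equals K times the expected conditional entropy under $\hat p$, up to $O(\log K)$.

By Assumption 4(b), the empirical distribution of $(b_i,W_i)$ converges weakly in probability to the distribution of $(\theta^*,\xi^*)$. Thus $\hat p$ and $E\hat p$ have the same nonrandom limit. Since $E\hat p$ is the distribution of $(\bar\theta_1,Q(Y_1))$,

$$H(\bar\theta\mid Q(Y))\ge KH(\bar\theta_1\mid Q(Y_1))-o(K).$$

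*Step 2: removing the rounding.* If Q has mesh $\omega$, the Cauchy–Schwarz and Chebyshev inequalities give

$$E\sqrt{\operatorname{var}(Y_1\mid Q(Y_1))}\le\omega+\sqrt{\Pr(|Y_1|\ge1/\omega)\,EY_1^2}\le C\omega.$$

Apply Lemma 2 with S constant, choosing first s by Assumption 4(c) and then $\omega$. This gives $I(P;Y\mid Q(Y))\le\gamma K$ for large K. Since $\bar\theta$ is a function of P,

$$H(\bar\theta\mid Y)\ge KH(\bar\theta_1\mid Q(Y_1))-\gamma K-o(K). \tag{A.5}$$

*Step 3: conditioning on S.* Let $Q_K$ round to the nearest multiple of $\omega_K=\sqrt{s_K/K}$, and let $\hat p_K$ be the corresponding empirical distribution. Since $\omega_K/s_K\to0$, Lemma 2 and Assumption 4(d) give $I(P;Y\mid Q_K(Y),S)=o(K)$. Inequality (A.4) also holds for $Q_K$, so

$$H(\bar\theta\mid Y,S)\ge H(\bar\theta\mid Q_K(Y),\hat p_K)-o(K)\ge H(\bar\theta\mid Y)-H(\hat p_K)-o(K). \tag{A.6}$$

A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. Index the cells of $\hat p_K$ by j, with expected mass $p_j$ and grid point $x_j$. Applying this bound to each cell count,

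$$\begin{aligned}H(\hat p_K)\le2\sum_j\sqrt{Kp_j}&\le2\sqrt K\Big(\sum_jp_j(1+x_j^2)\Big)^{1/2}\Big(\sum_j\frac1{1+x_j^2}\Big)^{1/2}\\&\le C\sqrt{K/\omega_K}.\end{aligned}$$

This is $o(K)$ because $K\omega_K\to\infty$. Exchangeability gives $KH(\bar\theta_1\mid Y,S)\ge H(\bar\theta\mid Y,S)$. Combining this with (A.5) and (A.6) proves (A.3).

*Step 4: from information to risk.* Put $\bar\xi=[Q(Y_1)-\bar\theta_1]_L$, and define $\bar\xi^*$ in the same way from $(\theta^*,Y^*)$. Pinsker's inequality gives

$$E\operatorname{var}(\bar\xi\mid Y,S)\ge E\operatorname{var}(\bar\xi\mid Q(Y_1))-2L^2I(\bar\theta_1;Y,S\mid Q(Y_1)).$$

The first term on the right converges to $E\operatorname{var}(\bar\xi^*\mid Q(Y^*))$, which is at least $E\operatorname{var}(\bar\xi^*\mid Y^*)$.

Also $E(\xi-\bar\xi)^2\to E(\xi^*-\bar\xi^*)^2$. This limit is arbitrarily small if L is large and q and Q have small mesh. Choose L, then q, then $\gamma$ with $L^2\gamma$ small, and finally Q. For any σ-field $\mathcal F$, the map $V\mapsto\{E\operatorname{var}(V\mid\mathcal F)\}^{1/2}$ is 1-Lipschitz on $L^2$. It follows that $\liminf E\operatorname{var}(\xi\mid Y,S)\ge v^*$. ∎

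### Proof of Theorems 1 and 5

Along any sequence b in the ball, $(\theta_1,\xi)$ is tight. It suffices to consider subsequences on which it converges. Lemma 3 then proves Theorem 5, and with Lemma 1 it proves Theorem 1(a).

**Part (b):** Under Assumption 3, $\xi^*$ is N(0,1) and independent of $\theta^*$. If G is the distribution of $\theta^*$, then $v^*=r(G)$. Lemma 3 applied to standard Gaussian noise also gives $r(\tilde G_K)\to r(G)$.

**Part (c):** Let $\mathbb F_K$ be the empirical distribution of $\{\hat b_i\}$. By Assumption 4(b), it converges weakly in probability to the distribution with density $m_G$. We may pass to a subsequence on which the convergence is almost sure. The first-order condition for $\hat G$ is

$$\int\frac{\phi(x-a)}{m_{\hat G}(x)}\,d\mathbb F_K(x)\le1\quad\text{for all }a\in\mathbb R. \tag{A.7}$$

Let $G_0$ be a vague limit point of $\hat G$. Along the corresponding subsequence, $m_{\hat G}$ and its derivative converge locally uniformly to $m_{G_0}$ and its derivative. Apply Fatou's lemma to (A.7) and integrate over $a\sim G$. This gives $\int m_G^2/m_{G_0}\le1$. Since $\int m_{G_0}\le1$, the Cauchy–Schwarz inequality forces $m_{G_0}=m_G$. Hence $\psi_{\hat G}\to\psi_G$ locally uniformly, and

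$$\xi+\psi_{\hat G}(Y_1)\Rightarrow\xi^*+\psi_G(Y^*).$$

The second moments of the two sides are $R(b,\hat b^{EB})$ and $r(G)$. It remains to prove uniform integrability.

Jensen's inequality under the posterior gives $\exp(\psi_{\hat G}^2/2)\le\phi(0)/m_{\hat G}$. For an integer k, let $A_k=[k-\frac12,k+\frac12)$. Taking $a=k$ in (A.7) gives $\int_{A_k}\psi_{\hat G}^{16}\,d\mathbb F_K\le C$. Two applications of Hölder's inequality now yield

$$\int\psi_{\hat G}^4\,d\mathbb F_K\le C\sum_k\mathbb F_K(A_k)^{3/4}\le C\Big(1+\int x^2d\mathbb F_K\Big). \tag{A.8}$$

Thus $E\psi_{\hat G}(Y_1)^4\le C(1+\|b\|_2^2)$. Together with Assumption 4(a), this completes the proof. ∎

### Proof of Theorem 2

By (A.8), $R(b,\hat b^{EB})\le C(1+\|b\|_2^2)$, which is uniformly integrable under the prior. Theorem 1(c) and the strong law therefore give $r_G(\hat b^{EB})\to r(G)$.

A shift of G changes neither $r(G)$ nor the infimum, so we take G to have mean zero and variance $\sigma_b^2$. Below, $\theta^*\sim G$ and $\xi^*\sim N(0,1)$ are independent, and $Y^*=\theta^*+\xi^*$.

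**Sufficiency:** Suppose $\bar\ell\to0$. We use the following result of Ledoux, Nourdin and Peccati (2015, Proposition 3.1). Let W be centered with a density, and let $\Gamma$ be a random matrix with $E[Wf(W)]=E[\Gamma\nabla f(W)]$ for smooth test functions f. Then $\mathcal W_2^2(W,Z)\le E\|\Gamma-I_K\|_F^2$.

For regular F, Gaussian integration by parts gives a bounded function $\kappa$ with $E[\varepsilon_1f(\varepsilon_1)]=E[\kappa(\varepsilon_1)f'(\varepsilon_1)]$ and $E\kappa(\varepsilon_1)=1$. Taking $\Gamma=\sum_t\kappa(\varepsilon_t)u_tu_t^\top$ gives $\mathcal W_2^2(W,Z)\le CK\bar\ell$. By (A.1), $\mathcal W_2^2(W,Z)=o(K)$ for general F.

W and Z have the same covariance. By convexity of relative entropy and (A.2),

$$\begin{aligned}D(W\|Z)=h(Z)-h(W)&\le D(W+sZ\,\|\,Z'+sZ)+I(Z;W+sZ)\\&\le\frac{\mathcal W_2^2(W,Z)}{2s^2}+K\iota(s^2).\end{aligned}$$

Letting $K\to\infty$ and then $s\downarrow0$ shows that $D(W\|Z)=o(K)$.

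This is also the relative entropy between the joint distributions of $(b,\hat b)$ in the true and Gaussian models. The posterior in the Gaussian model is a product $\prod_i\pi^0(\cdot\mid\hat b_i)$. If $\pi_i$ is the true posterior of $b_i$, the chain rule and superadditivity give

$$\sum_iE\,D\big(\pi_i(\cdot\mid\hat b)\,\|\,\pi^0(\cdot\mid\hat b_i)\big)=o(K).$$

Let $k_L(x)=E([\xi^*]_L\mid Y^*=x)$, a bounded continuous function. By Pinsker's inequality and then Lindeberg's theorem,

$$\begin{aligned}K^{-1}\sum_iE\operatorname{var}([W_i]_L\mid\hat b)&=K^{-1}\sum_iE\big([W_i]_L-k_L(\hat b_i)\big)^2+o(1)\\&\to E\operatorname{var}([\xi^*]_L\mid Y^*).\end{aligned}$$

Let $L\to\infty$ and use Assumption 4(a). The minimum Bayes risk, which is $K^{-1}\sum_iE\operatorname{var}(W_i\mid\hat b)$, converges to $r(G)$.

**Necessity:** Pass to a subsequence on which $\bar\ell\ge2c_0>0$. Then at least $c_0K$ rows have $\ell_t\ge c_0$. By Assumption 3, we can choose a set $\mathcal T$ of at least $c_0K/2$ of these rows with $\max_{t\in\mathcal T}\max_i|u_{ti}|\to0$.

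*Step 1: the correction.* We claim that, for some $c_1>0$, all large K and all $t\in\mathcal T$,

$$\max_{|\lambda|\le1}\Big|E\Big[\big(\sigma_b^{-2}u_t^\top b-u_t^\top W\big)\exp(\mathrm i\lambda u_t^\top\hat b)\Big]\Big|\ge2c_1. \tag{A.9}$$

Otherwise, choose a sequence of rows along which the left side tends to zero. Along a subsequence, $\ell_t\to\ell>0$ and $(u_t^\top b,u_t^\top W)\Rightarrow(N,V)$, where $N\sim N(0,\sigma_b^2\ell)$ is independent of V. Since $u_t^\top W$ is $\ell_t\varepsilon_t$ plus an independent variable, V has $\ell\varepsilon_1$ as a convolution factor.

Second moments are bounded, so the expectation in (A.9) converges to

$$\mathrm i\varphi_N(\lambda)\{\lambda\ell\varphi_V(\lambda)+\varphi_V'(\lambda)\},$$

where $\varphi$ denotes a characteristic function. Hence $\varphi_V(\lambda)=\exp(-\ell\lambda^2/2)$ on $[-1,1]$, and V is normal. By Cramér's theorem, convolution factors of a normal distribution are normal. This contradicts the assumption on F and proves (A.9).

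For $t\in\mathcal T$ we can therefore choose $g_t(x)$ of the form $\pm\cos\lambda x$ or $\pm\sin\lambda x$, with $|\lambda|\le1$, so that the corresponding real expectation is at least $c_1$. Set $g_t=0$ for the other rows, and define

$$\Phi(\hat b)=\sum_tu_t\{g_t(u_t^\top\hat b)-Eg_t(u_t^\top\hat b)\}.$$

This map is 1-Lipschitz, and

$$E|\Phi|^2\le K(1+\sigma_b^2),\qquad E(\sigma_b^{-2}b-W)^\top\Phi\ge c_0c_1K/2. \tag{A.10}$$

*Step 2: linearization.* Let $\psi$ be smooth with compact support. Put

$$\alpha_1=\sigma_b^{-2}E\theta^*\psi(Y^*),\qquad\alpha_2=E\psi'(Y^*)=E\xi^*\psi(Y^*),$$

and let $f_i=\psi(\hat b_i)-\alpha_1b_i-\alpha_2W_i$. We show that

$$K^{-1}\sum_i\operatorname{cov}(f_i,\Phi_i)\to0. \tag{A.11}$$

With the $g_t$ held fixed, (A.1) shows that the left side is $\mathcal W_2$-continuous in $(F,G)$, uniformly in K. We may thus assume that both distributions are regular. Write $\varepsilon_t=\chi(\zeta_t)$ and $b_i=\nu(z_i)$, where $(\zeta,z)$ is standard normal.

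The Gaussian covariance identity states that

$$\operatorname{cov}(f_i,\Phi_i)=\int_0^1E\big[\nabla f_i(\zeta,z)^\top\nabla\Phi_i(\zeta^a,z^a)\big]\,da,$$

where $(\zeta^a,z^a)$ is a standard normal copy with correlation a. The inner product equals

$$(\psi'(\hat b_i)-\alpha_2)\,\underline u_i^\top D_1UU^\top D_2\underline u_i+(\psi'(\hat b_i)-\alpha_1)\,\nu'(z_i)\nu'(z_i^a)\,\underline u_i^\top D_2\underline u_i.$$

Here $D_1=\operatorname{diag}\{\chi'(\zeta_t)\chi'(\zeta_t^a)\}$ and $D_2=\operatorname{diag}\{g_t'(u_t^\top\hat b^a)\}$, with $\hat b^a$ computed from the copy.

Both quadratic forms are bounded. Their gradients with respect to the diagonals of $D_1$ and $D_2$ have norm at most $C|\underline u_i|_\infty$. Those diagonals are C-Lipschitz functions of the Gaussian variables. By the Poincaré inequality, replacing the quadratic forms by their means therefore changes the covariance by at most $C|\underline u_i|_\infty$.

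The mean of the second form does not depend on a. The expectation of its multiplier integrates to $\operatorname{cov}(f_i,b_i)$, by the same covariance identity. Hence

$$|\operatorname{cov}(f_i,\Phi_i)|\le C\big\{|\underline u_i|_\infty+|E\psi'(\hat b_i)-\alpha_2|+|Eb_i\psi(\hat b_i)-\alpha_1\sigma_b^2|\big\}.$$

Averaging over i and applying Lindeberg's theorem proves (A.11).

*Step 3: the gain.* Write $r=r(G)$, which is positive because G is nondegenerate. From $E(\xi^*\mid Y^*)=-\psi_G(Y^*)$ we obtain

$$E\xi^*\psi_G(Y^*)=r-1,\qquad E\theta^*\psi_G(Y^*)=-r.$$

Choose $\psi$ within $\gamma$ of $\psi_G$ in $L^2(m_G)$. Then $\alpha_1=-r/\sigma_b^2+O(\gamma)$ and $1+\alpha_2=r+O(\gamma)$.

For $0<c\le1$, let $\tilde b=\hat b+\psi(\hat b)+c\,\Phi(\hat b)$. Expanding the square and using (A.10) and (A.11),

$$\limsup r_G(\tilde b)\le r+C\gamma-c\,rc_0c_1+c^2(1+\sigma_b^2).$$

This is less than r if c, and then $\gamma$, is small enough. ∎

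### Proof of Theorem 3

**Part (a):** We combine the energy method of Kaufman (1968) with conditioning on all but one linear measurement, as in Reeves and Pfister (2019).

*Step 1: a bound on small balls.* Fix $d_1\in(\rho,d)$. For $\gamma>0$ and almost every x, there is a finite $C(x)$ such that

$$F([x-\eta,x+\eta])\le C(x)\eta^{(d(x)-\gamma)_+}\quad\text{for all }\eta>0.$$

Set $d_0(x)=(d(x)-\gamma)_+$ if $C(x)\le C_0$, and $d_0(x)=0$ otherwise. Choose $\gamma$ and $C_0\ge1$ so that $Ed_0(\varepsilon_1)>d_1$. Integration over level sets gives

$$\int\exp\{-(x-x')^2/\eta^2\}\,dF(x')\le C_0\eta^{d_0(x)}.$$

The set $\mathcal E=\{x\in\mathbb R^T:\sum_td_0(x_t)\ge d_1T,\ |x|^2\le2T\}$ has probability tending to one. Let $\mu$ be the distribution of $\varepsilon$ conditional on $\mathcal E$. Markov's inequality gives

$$\mu\{x':|x-x'|\le\eta\sqrt T\}\le C^T\eta^{d_1T},\qquad x\in\mathcal E,\ \eta\le1. \tag{A.12}$$

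Let $\varepsilon^\circ\sim\mu$ and $W^\circ=U^\top\varepsilon^\circ$. We will show that, for some $K_0$,

$$\lim_{s\downarrow0}\sup_{K\ge K_0}K^{-1}I(Z;W^\circ+sZ\mid U)=0. \tag{A.13}$$

*Step 2: reduction to one coordinate.* Let A be $K\times T$ with i.i.d. N(0,1/T) entries. We may take $A=(AA^\top)^{1/2}U^\top$, where the two factors are independent. For large K, $\|A\|_{op}\le3$ with probability at least 1/2. Monotonicity in the Gaussian covariance then gives

$$I(Z;W^\circ+sZ\mid U)\le2I(Z;A\varepsilon^\circ+3sZ\mid A).$$

By lower semicontinuity, it suffices to treat $V=A\varepsilon^\circ+\tau Z'$ with bounds uniform in $0<\tau\le1$. The chain rule, independence of the $Z_i$ and symmetry of the rows give

$$I(Z;V+sZ\mid A)\le K\,I(Z_1;V_1+sZ_1\mid V_{-1},A)=K\,E\{h(p_s)-h(p)\}. \tag{A.14}$$

Here the subscript −1 deletes the first row, p is the conditional density of $V_1$ given $(V_{-1},A)$, and $p_s$ is its convolution with $N(0,s^2)$.

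*Step 3: the posterior is diffuse.* Draw x and $x'$ independently from the conditional distribution of $\varepsilon^\circ$ given $(V_{-1},A_{-1})$. Put $\Delta=|x-x'|/\sqrt T$ and $k=K-1$, and let f be the density of $V_{-1}$ given $A_{-1}$.

For fixed x and $x'$, the $N(0,2\tau^2I_k)$ density at $A_{-1}(x-x')$ has expectation at most $\Delta^{-k}$. Bayes' formula therefore gives, for $\lambda>0$ and $\eta\le1$,

$$\Pr(\Delta\le\eta,\ f(V_{-1})\ge\lambda)\le\lambda^{-1}\iint_{\Delta\le\eta}\Delta^{-k}\,d\mu\,d\mu\le\lambda^{-1}C^T\eta^{d_1T-k}.$$

The last inequality sums (A.12) over dyadic shells. Also,

$$\Pr(f(V_{-1})<\lambda)\le\sqrt\lambda\int\sqrt{Ef(v)}\,dv\le C^T\sqrt\lambda.$$

To see the last bound, note that $Ef$ is a mixture of $N(0,\sigma^2I_k)$ densities with $\sigma^2\le3$, and apply the Cauchy–Schwarz inequality with weight $\exp(|v|^2/12)$.

Take $\lambda=\eta^{(d_1T-k)/2}$. Since $d_1>\rho$, we obtain $\Pr(\Delta\le\eta)\le(C\eta^c)^T$ for some $c>0$ and all large K. Consequently $E\Delta^{-3}\le C$ for $K\ge K_0$.

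*Step 4: continuity of entropy.* The first row of A is independent of $(x,x')$. The characteristic function of p therefore satisfies $E|\varphi_p(\lambda)|^2\le E\exp(-\lambda^2\Delta^2/2)$. Plancherel's theorem gives

$$E\int(p^2+p'^2)\le CE(\Delta^{-1}+\Delta^{-3})\le C.$$

It follows that $E\int(p_s-p)^2\le Cs^2$. We also have $E\int v^2(p+p_s)\,dv\le C$ for $s\le1$.

For $a,a'\ge0$,

$$|a\log a-a'\log a'|\le C|a-a'|^{3/4}+|a-a'|(a+a').$$

Apply this to p and $p_s$, and use Hölder's inequality separately on $|v|\le L$ and $|v|>L$. The result is

$$E|h(p_s)-h(p)|\le C\big(L^{5/8}s^{3/4}+L^{-5/4}+s\big).$$

Taking $L=s^{-2/3}$ and using (A.14) proves (A.13).

*Step 5: conclusion.* Choose $s_n\downarrow0$ so that the supremum in (A.13) is at most $4^{-n}$ at $s_n$. Fix $\gamma>0$. Note that $EK^{-1}\sum_{t,i}u_{ti}^4\le3/T$. By Markov's inequality, with probability at least $1-\gamma-o(1)$ the realized design satisfies

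$$K^{-1}\sum_{t,i}u_{ti}^4\le T^{-1/2},\qquad K^{-1}I(Z;W^\circ+s_nZ)\le2^{-n}/\gamma\ \text{ for all }n.$$

Along any sequence of such designs, $W^\circ$ satisfies Assumption 4 with S constant. Parts (a) and (b), and the normal limit, are inherited from W because $\Pr(\varepsilon\in\mathcal E)\to1$. By Lemma 3, the minimum equivariant risk for noise $W^\circ$ is $r(\tilde G_K)+o(1)$.

The risk $R^{EQ}(b)$ is at least $\Pr(\varepsilon\in\mathcal E)$ times this quantity. Theorem 1(c) gives the matching upper bound. Since $\gamma$ is arbitrary, part (a) follows.

**Part (b):** We use a covering argument of the kind in Barański, Gutman and Śpiewak (2020). Fix $d_1\in(d,\rho)$. By the law of large numbers, there are compact sets $\mathcal E\subset\mathbb R^T$, of probability tending to one, on which every $d(x_t)$ exists and $\sum_td(x_t)\le d_1T$.

This sum is the local dimension of $F^T$ at x. If a finite measure has local dimension at most a at every point of a Borel set, that set has Hausdorff dimension at most a (Falconer (1997), Proposition 2.3). For large K, the set $\mathcal E$ therefore has K-dimensional Hausdorff measure zero.

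Fix $\varepsilon\ne0$ and a permutation matrix $\Pi\ne I_K$. Take $U^\top$ to be the first K rows of a Haar orthogonal matrix O, and condition on $O\varepsilon$. This fixes both W and $w=\Pi(b+W)-b$.

Almost surely, w is not a multiple of W. Indeed, W has a density, and proportionality imposes a nontrivial polynomial equation on W because $\Pi$ is not a scalar matrix. Thus any solution of $U^\top x=w$ has a nonzero component $x_\perp$ orthogonal to $\varepsilon$.

Conditionally, $Ox_\perp/|x_\perp|$ is uniform on the unit sphere of $(O\varepsilon)^\perp$. That subspace almost surely projects onto the first K coordinates. For $T\ge K+3$, it follows that $U^\top x$ has a conditional density bounded uniformly over $|x_\perp|\ge1/n$.

Cover $\mathcal E\cap\{|x_\perp|\ge1/n\}$ by balls centered in that set, with radii $\eta_j$. The conditional probability that w lies in its image is at most a finite multiple of $\sum_j\eta_j^K$. This sum can be made arbitrarily small. Taking unions over n and $\Pi$, we conclude that almost surely no $\Pi\ne I_K$ satisfies $\Pi\hat b-b\in U^\top\mathcal E$.

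Define $\tilde b(v)=\Pi^{-1}b$ if exactly one $\Pi$ satisfies $\Pi v-b\in U^\top\mathcal E$, and $\tilde b(v)=v$ otherwise. This rule is equivariant. When $\varepsilon\ne0$, it almost surely returns b or $\hat b$, and it returns b if $\varepsilon\in\mathcal E$. Averaging over U,

$$E\,R^{EQ}(b)\le E\big[T^{-1}|\varepsilon|^2\mathbf 1(\varepsilon\notin\mathcal E)\big]+4M^2\Pr(\varepsilon=0)\to0,$$

because $T^{-1}|\varepsilon|^2$ is uniformly integrable. ∎

### Proof of Theorem 4

**Part (a):** Choose $1\le L_K\le K$ with $L_K\to\infty$ so slowly that $L_K^2\,\iota(1/(KT))=o(K/T)$. Set $s_K=L_K/K$. By (A.2) and concavity,

$$I(Z;W+s_KZ\mid e)\le TL_K^2\,\iota(1/(KT))=o(K).$$

Theorem 5 now applies with $S=e$.

If $\liminf K/T>0$, the condition follows from $\iota(0+)=0$. If F has finite Fisher information $J_0$, it follows from $\iota(a)\le aJ_0/2$.

If F is uniform, the smoothed density is $g/(2\sqrt3)$ with $0\le g\le1$, and $\iota(a)=-\int g\log g/(2\sqrt3)$. The integrand has Gaussian decay on the scale $\sqrt a$ away from the two endpoints. Thus $\iota(a)=O(\sqrt a)$, and the condition holds when $T=o(K^3)$.

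**Part (b):** Let $n=T/K$. Define $\hat W_i$ as $-\sqrt n$ times the midrange of the residuals in group i. Then $W_i-\hat W_i$ is $\sqrt n$ times the midrange of that group's errors. Hence $E|W_i-\hat W_i|\le Cn^{-1/2}=o(1/K)$.

For $v\in\mathbb R$, let $k(v)$ minimize $|v-b_k-\hat W_k|$. If $k(\hat b_i)\ne i$, then either $|W_i-\hat W_i|>\gamma/K$, or $|\hat b_i-b_k-\hat W_k|\le\gamma/K$ for some $k\ne i$.

The variable $W_i$ is log-concave with variance one, so its density is bounded by an absolute constant. It is independent of $\hat W_k$ for $k\ne i$. The probability that $k(\hat b_i)\ne i$ is therefore at most $C\gamma+o(1)$ for every $\gamma>0$, uniformly in i and b.

The rule $\tilde b_i=\hat b_i+[b_{k(\hat b_i)}-\hat b_i]_L$ is equivariant for each e. Its squared error is at most

$$W_i^2\mathbf 1(|W_i|>L)+(|W_i|+L)^2\,\mathbf 1(k(\hat b_i)\ne i).$$

Let $K\to\infty$ and then $L\to\infty$, using Assumption 4(a). ∎
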